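\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
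\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\calr}{\mathcal{R}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{argmin}

\title{Implicit Regularization of a ReLU Neuron on Random Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vardi and Shamir proved that gradient flow on a single ReLU neuron with the square loss minimizes no nontrivial regularizer. Their proof uses a family of datasets of measure zero, so it leaves open whether some regularizer describes the flow on typical data. We show that none does. First, a regularizer that is correct for almost every dataset of one fixed size is constant almost everywhere. Second, we determine how accurately a regularizer can locate the limit of the flow for $n$ Gaussian inputs in dimension $d\gtrsim n\log n$, when the positive labels are bounded away from zero. Up to a constant factor, the best possible relative error is $(n/d)^{5/4}\exp(-\Theta(\sqrt{d/n^3}))$. The lower bound holds for every regularizer, including those tailored to the data distribution, and the $\ell_2$ norm attains it. In particular, however large the dimension is, no regularizer singles out the limit with probability greater than $O(1/n)$.
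\end{abstract}

\section{Introduction}

An overparameterized model can fit its training data in many ways, and the training algorithm decides which fit is returned. The usual way to describe this decision is to find a function $\calr$ of the parameters, called an implicit regularizer, such that the algorithm returns a zero-loss solution with the smallest value of $\calr$. For linear regression trained from the origin, $\calr$ is the $\ell_2$ norm.

\citet{vs} showed that this description breaks down for one ReLU neuron $\bx\mapsto\sigma(\inner{\bx,\bw})$ trained by gradient flow with the square loss. Their main theorem says that, in dimension at least three, a regularizer that is correct for \emph{every} dataset is constant away from the origin. The proof uses rotated and rescaled copies of a few specially chosen datasets with three examples. It therefore does not exclude a regularizer that is correct with high probability, or even with probability one, on random data. There is some reason to expect such a regularizer: the $\ell_2$ norm is correct for orthogonal inputs, and random inputs in high dimension are nearly orthogonal. The question of whether the implicit bias can be characterized for typical data is raised explicitly by \citet{lai}.

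In this paper we extend the impossibility theorem from worst-case data to typical data, and we determine the size of the obstruction. Our contributions are the following.
\begin{itemize}
\item Fix any $n\le d$ and any label vector with at least two positive labels and one zero label. A Borel regularizer that is correct for \emph{almost every} choice of inputs is constant almost everywhere (Theorem~\ref{thm:ae}).
\item Our main result concerns Gaussian inputs, with labels that are either fixed in advance or produced by a teacher neuron. With probability close to one, gradient flow reaches zero loss, and any given regularizer misses its limit by a relative error of at least
\[
c\,(n/d)^{5/4}\exp\big(-C\sqrt{d/n^3}\,\big)
\]
(Theorem~\ref{thm:lower}). The regularizer may depend on $n$, $d$, the labels, the teacher, and all examples with positive labels. If the positive labels are bounded away from zero, the result covers all $d\ge Cn\log n$.
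\item The $\ell_2$ norm achieves the same bound with different constants (Theorem~\ref{thm:upper}). Hence the optimal error is of order $(n/d)^{5/4}$ up to $d\approx n^3$. Beyond this point it decays exponentially in $\sqrt{d/n^3}$, but it remains positive.
\item A closed-form expression that uses all of the data predicts the limit with relative error $O((n/d)^{3/2})$ (Theorem~\ref{thm:formula}). For $d\le n^3$ this is of smaller order than the error of every regularizer above.
\end{itemize}

The lower bound comes from information that a regularizer cannot use. The minimizers of $\calr$ depend on the data only through the set of zero-loss solutions. Each input with label zero has a component that does not affect this set, but does affect whether the example is switched off during training. We show that on Gaussian data these components move the limit by the amount stated above.

\subsection*{Related Work}

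The closest work is \citet{vs}, and we use three of its ideas: an example with label zero that is active only temporarily leaves a permanent trace; datasets with the same solutions can have different limits; and rotations and rescalings spread a constraint on $\calr$ over the whole space. That paper also shows that the limit has at most twice the minimal norm. Other negative results include \citet{dauber}, for specially constructed stochastic convex problems, and \citet{timor}, for rank minimization in ReLU networks.

\citet{lai} study gradient descent on small ReLU models with high-dimensional random inputs. For isotropic inputs with unit-variance coordinates they require $d\gtrsim n^2$, and they find a gap of order $\sqrt{n/d}$ between the limit and the minimum-norm solution. Their labels take both signs and are bounded away from zero, and their step size is finite. We stay in the realizable gradient-flow setting of \citet{vs}, where zero labels are the source of the difficulty, so neither rate implies the other. Their lower bound concerns the $\ell_2$ norm, whereas ours concerns all regularizers. Like them, we follow the pre-activations together with the coefficients of $\bw$ in the span of the inputs.

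On the positive side, \citet{boursier} prove a minimum-norm bias for two-layer ReLU networks on orthogonal inputs; see also \citet{town}. \citet{dana} prove convergence on weakly correlated inputs. \citet{azulay} find the regularizer of a single hidden leaky ReLU neuron, and \citet{lee} study how examples are activated and deactivated while a ReLU neuron is trained.

\section{Preliminaries}

\textbf{Notations.}
Vectors are written in bold, and $\norm{\cdot}$ is the Euclidean or operator norm. We write $\sigma(z)=z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. Index sets in subscripts select coordinates, rows or blocks. The orthogonal projection onto a subspace $V$ is $\Pi_V$.

\textbf{Single-neuron networks.}
Let $X$ have rows $\bx_1^\top,\dots,\bx_n^\top$, and let $\by\in[0,\infty)^n$. Put
\[
\cl(\bw)=\tfrac12\norm{\sigma(X\bw)-\by}^2,\qquad K=\{\bw:\cl(\bw)=0\}.
\]
Let $P=\{i:y_i>0\}$, $Z=\{j:y_j=0\}$ and $y_{\min}=\min_{i\in P}y_i$. As in \citet{vs}, gradient flow starts at $\bw(0)=\zero$ and uses the convention $\sigma'(0)=1$. A trajectory is a locally Lipschitz curve whose right derivative equals $-\nabla\cl(\bw(t))$ at every $t\ge0$. For the data we consider, we prove that the trajectory is unique and has a limit $\bw(\infty)\in K$.

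\textbf{The error of a regularizer.}
For a real-valued function $\calr$ of $\bw$, define
\[
\err(\calr)=\sup\Big\{\frac{\norm{\bu-\bw(\infty)}}{\norm{\bw(\infty)}}:\ \bu\in\argmin_{K}\calr\Big\},
\]
with $\err(\calr)=\infty$ if there is no minimizer. Thus $\err(\calr)=0$ means that $\bw(\infty)$ is the unique minimizer of $\calr$ on $K$. The supremum ensures that a constant function gets no credit for locating the limit.

\textbf{Random data.}
Fix $\bs\in\reals^n$ and $\kappa\in[0,1]$. Draw $\bxi_1,\dots,\bxi_n$ independently from $N(\zero,I_d)$, and set
\begin{equation}\label{eq:model}
\bx_i=d^{-1/2}(\kappa s_i,\bxi_i)\in\reals^{d+1},\qquad y_i=\sigma(s_i),\qquad \epsilon=\sqrt{n/d}.
\end{equation}
For $\kappa=0$ these are Gaussian inputs with fixed labels. For $\kappa=1$ the labels come from a teacher neuron along the first coordinate. The factor $d^{-1/2}$ only rescales $\bw$ and time.

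\begin{assumption}\label{ass}
For a constant $A\ge1$ we have $\norm{\bs}^2\le An$, and each of $|P|$, $|Z|$, $\norm{\by}^2$ is at least $n/A$. Moreover, $n\ge C_0$ and $d\ge C_0\,n\log n/y_{\min}^2$, where $C_0$ is a sufficiently large constant depending only on $A$.
\end{assumption}

For example, if $\bs$ is a balanced vector of signs, the condition on the dimension is $d\ge C_0n\log n$. If $\kappa=1$ and $\bs\sim N(\zero,I_n)$, we obtain the standard Gaussian teacher model. There $\Pr(y_{\min}\le u/n)\le u$, so the assumption holds with probability tending to one when $n\to\infty$ and $d/(n^3\log n)\to\infty$.

Below, $c$ and $C$ denote positive constants that depend only on $A$ and may change from line to line. The constant $C_0$ is chosen last. Since $y_{\min}\le A$, taking $C_0$ large makes both $\epsilon\sqrt{\log n}$ and $\epsilon\sqrt{\log n}/y_{\min}$ as small as we need.

\textbf{Concentration.}
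We use the following standard facts \citep{ds,blm}.
\begin{itemize}
\item[(F1)] If $n\le d$ and $\Xi\in\reals^{n\times d}$ has independent $N(0,1/d)$ entries, its $n$ singular values lie in $[1-2\epsilon,1+2\epsilon]$ with probability at least $1-2e^{-n/2}$.
\item[(F2)] An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\ell u$ with probability at most $e^{-u^2/2}$.
\item[(F3)] A $\chi^2_k$ variable lies in $[k/2,2k]$ with probability at least $1-2e^{-k/16}$. A sum of independent indicators with total mean $\mu$ is at least $\mu/2$ with probability at least $1-e^{-\mu/8}$.
\end{itemize}

\section{Warm up -- nearly orthogonal inputs}\label{sec:warm}

This section is deterministic. Write $XX^\top=I+E$, and assume that $\beta:=\norm{E}\le1/2$. For $\bz=X\bw$, define the residual $\br$ by
\[
r_i=z_i-y_i\quad(i\in P),\qquad r_j=\sigma(z_j)\quad(j\in Z).
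\]
The function $\frac12\norm{\br}^2$ is obtained from $\cl$ by removing the ReLU from the examples in $P$. It is convex in $\bw$ and has a Lipschitz gradient. We call its gradient flow from the origin the \emph{convex flow}:
\begin{equation}\label{eq:convex}
\dot\bw=-X^\top\br,\qquad \dot\bz=-\br-E\br .
\end{equation}
The lemmas in this section are about this flow. The first one says when it agrees with gradient flow on $\cl$.

\begin{lemma}\label{lem:convex}
We have $\norm{\br(t)}\le e^{-(1-\beta)t}\norm{\by}$. The limit is $\bw(\infty)=X^\top\balpha\in K$, where $\balpha=-\int_0^\infty\br\,dt$, and $\norm{\by}/2\le\norm{\bw(\infty)}\le3\norm{\by}$. If in addition
\begin{equation}\label{eq:active}
|(E\br(t))_i|\le y_i/2\qquad\text{for all }i\in P,\ t\ge0,
\end{equation}
then the convex flow is the unique trajectory of gradient flow on $\cl$.
\end{lemma}
\begin{proof}
We have $\br(0)=-\by$ and $\frac{d}{dt}\frac12\norm{\br}^2=-\br^\top(I+E)\br\le-(1-\beta)\norm{\br}^2$. This gives the decay of $\br$ and the limit. The norm bounds follow from $\norm{X}\le\sqrt{3/2}$, $\norm{\balpha}\le2\norm{\by}$ and $\norm{X\bw(\infty)}\ge\norm{\by}$.

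Under Eq.~\ref{eq:active}, every $i\in P$ satisfies $\dot z_i\ge y_i/2-z_i$, so $z_i(t)>0$ for $t>0$. Hence the convex flow is a trajectory for $\cl$. Any trajectory for $\cl$ has initial velocity $X^\top\by$, so its pre-activations on $P$ are positive on a maximal interval $(0,t_1)$ with $t_1>0$. On this interval it solves the Lipschitz equation~\ref{eq:convex}, and therefore equals the convex flow. If $t_1$ were finite, these pre-activations would still be positive at $t_1$, contradicting maximality.
\end{proof}

Let $\bF(t)=-e^tE\br(t)$. An example $j\in Z$ then obeys the scalar equation
\begin{equation}\label{eq:scalar}
\dot z_j=-\sigma(z_j)+e^{-t}F_j(t),\qquad z_j(0)=0 .
\end{equation}
Note that $\alpha_j\le0$ and $z_j(\infty)\le0$.

\begin{lemma}\label{lem:scalar}
Let $j\in Z$, $T\ge0$ and $\omega_T(t)=\min\{1,e^{T-t}\}$. Then
\[
|\alpha_j|\le\int_0^\infty e^{-t}F_j^+\,dt,\qquad
|z_j(\infty)|\le\int_0^\infty e^{-t}F_j^-\,dt,\qquad
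z_j(\infty)\le e^{-T}\int_0^\infty\omega_TF_j\,dt .
\]
\end{lemma}
\begin{proof}
For almost every $t$ we have $\frac{d}{dt}z_j^+\le-z_j^++e^{-t}F_j^+$ and $\frac{d}{dt}z_j^-\le e^{-t}F_j^-$. Integrating gives the first two bounds. For the third, use $\frac{d}{dt}(e^tz_j)\le F_j$ on $[0,T]$ and $\dot z_j\le e^{-t}F_j$ on $[T,\infty)$.
\end{proof}

Next we expand $\bF$ to second order in $E$. Define
\begin{equation}\label{eq:gh}
\bg=E\by,\qquad \tilde\bg_P=\bg_P,\qquad \tilde\bg_Z=\sigma(\bg_Z),\qquad \bh=E\tilde\bg .
\end{equation}
The expansion holds no matter how often examples switch on and off.

\begin{lemma}\label{lem:expand}
For all $t\ge0$ we have $\norm{\bF(t)-(\bg-t\bh)}\le\beta^3t^2e^{\beta t}\norm{\by}$.
\end{lemma}
\begin{proof}
Let $\brho=e^t\br$. Then $\bF=-E\brho$, $\bF(0)=\bg$ and $\norm{\brho(t)}\le e^{\beta t}\norm{\by}$. By Eq.~\ref{eq:convex}, $\dot\rho_i=F_i$ for $i\in P$, and $\dot\rho_i=F_i\mathbf{1}\{z_i>0\}$ almost everywhere for $i\in Z$. Therefore $\norm{\brho(t)+\by}\le\beta te^{\beta t}\norm{\by}$, and
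\begin{equation}\label{eq:first}
\norm{\bF(t)-\bg}\le\beta^2te^{\beta t}\norm{\by}.
\end{equation}
We claim that for every $i$,
\begin{equation}\label{eq:coord}
|\rho_i(t)+y_i-t\tilde g_i|\le D_i:=t\int_0^t\frac{|F_i(u)-g_i|}{u}\,du .
\end{equation}
Since $D_i\ge\int_0^t|F_i-g_i|$, this holds for $i\in P$. For $i\in Z$ we have $0\le\rho_i(t)\le\int_0^tF_i^+\le t\tilde g_i+D_i$. It remains to show that $\rho_i(t)\ge tg_i-D_i$ when $g_i>0$.

In that case $z_i$ is positive just after time $0$. If it stays positive on $(0,t)$, then $\rho_i(t)=\int_0^tF_i\ge tg_i-D_i$. Otherwise, let $\tau\in(0,t)$ be its first positive zero. Then $\int_0^\tau F_i=0$, so
\[
g_i\le\frac1\tau\int_0^\tau|F_i-g_i|\le\frac{D_i}{t}.
\]
Hence $tg_i-D_i\le0\le\rho_i(t)$, which proves Eq.~\ref{eq:coord}.

Minkowski's inequality and Eq.~\ref{eq:first} now give $\norm{\brho(t)+\by-t\tilde\bg}\le\beta^2t^2e^{\beta t}\norm{\by}$. Multiplying by $-E$ proves the lemma.
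\end{proof}

Thus example $j\in Z$ is driven by approximately $e^{-t}(g_j-th_j)$. On random data, $g_j$ has size $\epsilon$ and $h_j$ has size $\epsilon^2$. For about $n\epsilon$ examples $g_j$ is as small as $h_j$, and then the drive can change sign in constant time. Each such example contributes an error of order $\epsilon^2$. Since $\norm{\bw(\infty)}$ has size $\sqrt n$, this suggests the relative error $\epsilon^{5/2}=(n/d)^{5/4}$, with a change of behavior at $n\epsilon=1$, that is, at $d=n^3$. Sections~\ref{sec:lower} and~\ref{sec:upper} prove that this is correct.

\section{No regularizer describes a ReLU neuron on typical data}

We first show that discarding a null set of datasets does not help. We then prove our main result, which shows that discarding most datasets does not help either.

\subsection{$\calr$ is trivial almost everywhere}

\begin{theorem}\label{thm:ae}
Fix $n\le d$ and $\by\in[0,\infty)^n$ with $|P|\ge2$ and $|Z|\ge1$. Let $\calr:\reals^d\to\reals$ be Borel. Suppose that $\bw(\infty)\in\argmin_K\calr$ for Lebesgue-almost every $X\in\reals^{n\times d}$ for which gradient flow has a unique trajectory and converges to a point of $K$. Then $\calr$ is constant almost everywhere.
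\end{theorem}
\begin{proof}
\emph{Step 1: an open set of datasets in which an example is switched off.}
Fix $j\in Z$ and a unit vector $\ba\perp\by$ supported on $P$. For $\tau>0$ let
\[
E=\tau\big(\ba(\by+\be_j)^\top+(\by+\be_j)\ba^\top\big).
\]
Then $\bg=\tilde\bg=\tau\norm{\by}^2\ba$, so $g_j=0$ and $h_j=\tau^2\norm{\by}^2$. For small $\tau$,
\[
\beta<\tfrac12,\qquad \beta\norm{\by}<\tfrac12y_{\min},\qquad g_j-h_j+16\beta^3\norm{\by}<0 .
\]
Adding a small positive multiple of $\be_j\by^\top+\by\be_j^\top$ to $E$ preserves these inequalities and makes $g_j>0$. As $d\ge n$, the matrices $X$ satisfying all four strict inequalities form a nonempty open set $U$.

Let $X\in U$. Eq.~\ref{eq:active} holds, so gradient flow converges to $\bw:=\bw(\infty)=X^\top\balpha\in K$. Since $\dot z_j(0)=g_j>0$, we have $\alpha_j<0$. Lemma~\ref{lem:scalar} with $T=0$, Lemma~\ref{lem:expand} and $\int_0^\infty t^2e^{-t/2}dt=16$ give $z_j(\infty)<0$. Choose $\bv$ with $X\bv=\be_j$. Then $\bw+u\bv\in K$ for all small $|u|$. The vector $\bv$ is not orthogonal to $\bw$, because $\inner{\bv,\bw}=\alpha_j$. It is not parallel to $\bw$, because $X_P\bv=\zero\ne X_P\bw$.

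\emph{Step 2: symmetry.}
Let $\cg=\{\lambda Q:\lambda>0,\ Q\in SO(d)\}$, with its two-sided Haar measure. For $M=\lambda Q$, the data matrix $XM^{-1}$ has solution set $MK$ and trajectory $M\bw(t/\lambda^2)$. Each map $X\mapsto XM^{-1}$ preserves null sets. By Fubini's theorem we can therefore fix $X\in U$ such that, for almost every $M\in\cg$,
\begin{equation}\label{eq:orbit}
\calr(M\bw)\le\calr(M\bu)\qquad\text{for all }\bu\in K .
\end{equation}

\emph{Step 3: smoothing.}
Replacing $\calr$ by $\arctan\calr$, assume that $\calr$ is bounded. For a smooth compactly supported $\psi\ge0$ on $\cg$, let $\calr_\psi(\bu)=\int\psi(M)\calr(M\bu)\,dM$. The expression $\calr_\psi(B\bw)=\int\psi(MB^{-1})\calr(M\bw)\,dM$ is smooth in $B\in\cg$, and $B\mapsto B\bw$ is a submersion onto $\reals^d\setminus\{\zero\}$. So $\calr_\psi$ is smooth on that set.

By Eq.~\ref{eq:orbit}, $\calr_\psi(B\bw)\le\calr_\psi(B\bu)$ for \emph{every} $B\in\cg$ and $\bu\in K$. Taking $\bu=\bw+u\bv$ gives $\inner{\nabla\calr_\psi(B\bw),B\bv}=0$. Now replace $B$ by $BQ$, where $Q$ is a rotation fixing $\bw$. The vectors $Q\bv$ span $\reals^d$, since $d\ge3$ and $\bv$ is neither parallel nor orthogonal to $\bw$. Hence $\nabla\calr_\psi=\zero$, and $\calr_\psi$ is constant on $\reals^d\setminus\{\zero\}$.

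As $\psi$ was arbitrary, for each $B$ we have $\calr(MB\bw)=\calr(M\bw)$ for almost every $M$. By Fubini's theorem, some $M$ satisfies this for almost every $B$. The image of Haar measure under $B\mapsto MB\bw$ has the same null sets as Lebesgue measure, and the theorem follows.
\end{proof}

\subsection{Every $\calr$ fails with high probability}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Consider the data of Eq.~\ref{eq:model} under Assumption~\ref{ass}. Let $\calr:\reals^{d+1}\to\reals$ be any function, which may depend on $n,d,\bs,\kappa$ and on the inputs $(\bx_i)_{i\in P}$. Let $1\le N\le n^{1/4}$. With probability\footnote{We assume no regularity of $\calr$. If the event is not measurable, the bound is on its outer probability.} at least $1-C/n-2e^{-cN}$, gradient flow has a unique trajectory, converges to zero loss, and
\[
\err(\calr)\ \ge\ c\Big(\frac nd\Big)^{5/4}\exp\Big(-N\sqrt{d/n^3}\Big).
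\]
\end{theorem}

Taking $N=n^{1/4}$ gives a statement that is uniform in the dimension.

\begin{corollary}
Under Assumption~\ref{ass}, for every such $\calr$, the probability that $\bw(\infty)$ is the unique minimizer of $\calr$ on $K$ is at most $C/n$.
\end{corollary}

The proof needs two lemmas. The first allows us to use the results of Section~\ref{sec:warm}.

\begin{lemma}\label{lem:active}
Under Assumption~\ref{ass}, with probability at least $1-C/n$ we have $\beta\le6\epsilon\le1/4$ and Eq.~\ref{eq:active} holds.
\end{lemma}
\begin{proof}[Proof sketch (complete proof in Appendix~\ref{app:active})]
Compare the convex flow with the flow in which example $i$ is deleted. The latter is independent of $\bx_i$, so it is nearly orthogonal to $\bx_i$ at all times. Convexity keeps the two flows within distance $y_i\sqrt t$. This suffices until time $\log n$, after which the whole residual is small.
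\end{proof}

The second lemma separates the randomness that determines $K$ from the randomness that does not. Let $\Xi$ be the matrix with rows $\bxi_i^\top/\sqrt d$, and let
\[
V_0=\{\Xi_P^\top\ba:\ \ba\perp\by_P\}\subseteq\reals^d .
\]
Suppose that $\bw=(w_0,\bw')$ satisfies $X_P\bw=\by_P$. Since $\bs_P=\by_P$, every $\ba\perp\by_P$ satisfies $\inner{\Xi_P^\top\ba,\bw'}=\inner{\ba,X_P\bw}=0$. Thus $\bw'\perp V_0$. Let $\cf$ be the $\sigma$-field generated by $\Xi_P$, by $\Xi_Z\Pi_{V_0^\perp}$, and by an auxiliary independent variable $\chi\sim N(0,1)$. We have shown that
\begin{equation}\label{eq:visible}
\cf\text{ determines }K\text{, and it determines }X\bw\text{ for every }\bw\in K .
\end{equation}

\begin{lemma}\label{lem:gauss}
Under Assumption~\ref{ass}, there are random vectors in $\reals^Z$ of the form
\[
\bgamma=\theta\bs_Z+\nu_1\bgamma^\circ,\qquad \bzeta=\nu_2\bzeta^\circ,\qquad \bfeta=\nu_3\bfeta^\circ,
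\]
where $\theta\in[0,A\epsilon^2]$ is deterministic, and a constant $C_1\ge1$ depending only on $A$, such that the following hold.
\begin{enumerate}
\item The vectors $\bgamma^\circ,\bzeta^\circ,\bfeta^\circ$ are standard Gaussian, and they and $\Xi_P$ are mutually independent. The scalars $\nu_1,\nu_2$ are functions of $\Xi_P$. The variables $\bgamma^\circ,\bfeta^\circ,\nu_3$ are $\cf$-measurable, while $\bzeta^\circ$ is independent of $\cf$.
\item There is an event $\ce$ of probability at least $1-Ce^{-cn}$ on which $\beta\le6\epsilon$, $0\le\nu_3\le C_1\epsilon^2$, and
\begin{equation}\label{eq:scales}
c\epsilon\le\nu_1\le C\epsilon,\qquad c\epsilon^2\le\nu_2\le C_1\epsilon^2 .
\end{equation}
\item On $\ce$ there are continuous functions $\Delta_j\ge0$ such that, for all $j\in Z$ and $t\ge0$,
\begin{equation}\label{eq:drive}
\big|F_j(t)-\big(\gamma_j+(1-t)\zeta_j-t\eta_j\big)\big|\le\tfrac14|\gamma_j|+\Delta_j(t).
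\end{equation}
For every $0<T\le\max\{1,n^{-3/4}/\epsilon\}$, the numbers $b_j=\int_0^\infty e^{-t}(\Delta_j(t)-\epsilon^2T)^+dt$ satisfy
\begin{equation}\label{eq:b}
\norm{\bb}\le C\epsilon^3\sqrt n\,e^{-T}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}[Proof sketch (complete proof in Appendix~\ref{app:gauss})]
We split $\bg_Z=\bgamma+\bzeta$, where $\bzeta$ is the contribution of the components of the inputs in $V_0$. The same vector $\bzeta$ is the main part of the contribution of the positive examples to $\bh_Z$. The interaction among the examples in $Z$ contributes $\bfeta$. We then substitute into Lemma~\ref{lem:expand}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $T=\max\{1,N/(n\epsilon)\}$. This value is allowed in Eq.~\ref{eq:b}. Also $\epsilon T\le1$ and $n\epsilon T=\max\{n\epsilon,N\}$.

\emph{Step 1: many examples have a small $\gamma_j$.}
Call $j\in Z$ \emph{critical} if
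\[
4\epsilon^2T\le\gamma_j\le8\epsilon^2T\qquad\text{and}\qquad-1\le\eta_j^\circ\le0 .
\]
The set of critical indices is $\cf$-measurable. Condition on a value of $\Xi_P$ satisfying Eq.~\ref{eq:scales}. At least half of the indices $j\in Z$ have $s_j^2\le2A^2$. For these indices, the interval $[4\epsilon^2T,8\epsilon^2T]$ lies within $C\nu_1$ of the mean of $\gamma_j$. So they are critical independently, each with probability at least $c\epsilon T$. By (F3), outside an event of probability $Ce^{-cn}+e^{-cN}$, Eq.~\ref{eq:scales} holds and there are at least $cn\epsilon T$ critical indices. Call such an outcome of $\cf$ \emph{good}.

\emph{Step 2: the limit of a critical example depends on $\zeta_j$.}
Work on $\ce$, and let $j$ be critical. Suppose first that $-\epsilon^2\le\zeta_j\le0$. Then Eq.~\ref{eq:drive} gives
\[
F_j(t)\ge3\epsilon^2T-\epsilon^2-\Delta_j(t)\ge\epsilon^2T-\Delta_j(t),
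\]
and the second bound of Lemma~\ref{lem:scalar} yields
\begin{equation}\label{eq:on}
z_j(\infty)\ge-b_j .
\end{equation}
Suppose instead that $\zeta_j\ge(46+6C_1)\epsilon^2$. Eq.~\ref{eq:drive} gives
\[
F_j(t)\le11\epsilon^2T+(1-t)\zeta_j+C_1\epsilon^2t+(\Delta_j(t)-\epsilon^2T)^+ .
\]
We have $\int_0^\infty\omega_T=T+1$, $\int_0^\infty t\,\omega_T=T^2/2+T+1$ and $\omega_T(t)\le e^{T-t}$. As $T\ge1$, the third bound of Lemma~\ref{lem:scalar} yields
\begin{equation}\label{eq:off}
z_j(\infty)\le e^{-T}T^2\big(22\epsilon^2+3C_1\epsilon^2-\zeta_j/2\big)+b_j\le-\epsilon^2e^{-T}+b_j .
\end{equation}

\emph{Step 3: the minimizers of $\calr$ do not depend on $\bzeta^\circ$.}
Fix a good outcome of $\cf$. By Eq.~\ref{eq:visible}, this fixes $\argmin_K\calr$. If that set is empty, then $\err(\calr)=\infty$. Otherwise choose $\hat\bw$ in it, and note that $\hat\bz=X\hat\bw$ is fixed as well. Let $J$ be the set of critical indices $j$ for which one of the following holds:
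\begin{itemize}
\item $\hat z_j\le-\frac12\epsilon^2e^{-T}$ and $-\epsilon^2\le\zeta_j\le0$;
\item $\hat z_j>-\frac12\epsilon^2e^{-T}$ and $\zeta_j\ge(46+6C_1)\epsilon^2$.
\end{itemize}
Given $\cf$, the $\zeta_j$ are independent $N(0,\nu_2^2)$ variables. By Eq.~\ref{eq:scales}, the critical indices belong to $J$ independently, each with probability at least $c$. So (F3) gives $|J|\ge cn\epsilon T\ge cn\epsilon$ with conditional probability at least $1-e^{-cN}$.

On $\ce$, Eqs.~\ref{eq:on} and~\ref{eq:off} give $|z_j(\infty)-\hat z_j|+b_j\ge\frac12\epsilon^2e^{-T}$ for all $j\in J$. Together with Eq.~\ref{eq:b}, this implies
\[
\norm{X(\bw(\infty)-\hat\bw)}\ge\tfrac12\epsilon^2e^{-T}\sqrt{|J|}-\norm{\bb}\ge\big(c-C\sqrt\epsilon\big)\,\epsilon^{5/2}\sqrt n\,e^{-T}.
\]
For large $C_0$ the term $C\sqrt\epsilon$ is at most $c/2$. Since $\norm{X}\le2$ and $\norm{\bw(\infty)}\le C\sqrt n$, the relative error of $\hat\bw$ is at least $c\epsilon^{5/2}e^{-T}$. Finally, $T\le1+N\sqrt{d/n^3}$, and on the event of Lemma~\ref{lem:active} the convex flow is the unique trajectory of gradient flow. Adding the failure probabilities completes the proof.
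\end{proof}

\begin{remark}[Nonzero initialization]
Suppose that $\beta\le1/2$ and Eq.~\ref{eq:active} holds, and start instead from a point $\bw^0$ with $X_P\bw^0>\zero$ and $\norm{\bw^0}\le y_{\min}/2$. The distance between two solutions of Eq.~\ref{eq:convex} does not increase, so $E\br(t)$ changes by at most $\beta\norm{X}\norm{\bw^0}<y_{\min}/2$. The examples in $P$ therefore remain active, and the limit moves by at most $\norm{\bw^0}$. Thus our bounds persist for sufficiently small initializations of this kind, for which the value of $\sigma'(0)$ plays no role.
\end{remark}

\section{The $\ell_2$ norm attains the optimal rate}\label{sec:upper}

We now show that Theorem~\ref{thm:lower} is tight. At each fixed confidence level, it agrees with the next bound up to the leading constant and the constant in the exponent.

\begin{theorem}\label{thm:upper}
Consider the data of Eq.~\ref{eq:model} under Assumption~\ref{ass}, and let $\delta\in(0,1)$. With probability at least $1-\delta-C/n$, gradient flow has a unique trajectory, converges to zero loss, and
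\[
\err(\norm{\cdot})\ \le\ \frac{C}{\sqrt\delta}\Big(\frac nd\Big)^{5/4}\exp\Big(-c\,\delta\sqrt{d/n^3}\Big).
\]
\end{theorem}

The proof uses a standard type of error bound for complementarity problems \citep[cf.][]{mp}. We include the short argument.

\begin{lemma}\label{lem:lcp}
Suppose that $\beta\le1/2$, and let $\bw^*$ be the point of minimal norm in $K$. For $j\in Z$ let $\phi_j=\min\{|\alpha_j|,|z_j(\infty)|\}$. Then the convex flow satisfies $\norm{\bw(\infty)-\bw^*}\le3\norm{\bphi}$.
\end{lemma}
\begin{proof}
Write $\bw=\bw(\infty)$, $\bz=X\bw$ and $\bz^*=X\bw^*$. By the KKT conditions, $\bw^*=X^\top\balpha^*$, where for $j\in Z$ the numbers $\alpha_j^*$ and $z_j^*$ are nonpositive and have product zero. The same is true of $\alpha_j+\phi_j$ and $z_j+\phi_j$. Hence $(\alpha_j+\phi_j-\alpha_j^*)(z_j+\phi_j-z_j^*)\le0$. Since $\bz_P=\bz_P^*$, we obtain
\[
\norm{\bw-\bw^*}^2=\sum_{j\in Z}(\alpha_j-\alpha_j^*)(z_j-z_j^*)\le\norm{\bphi}\big(\norm{\balpha-\balpha^*}+\norm{\bz-\bz^*}\big).
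\]
The last factor is at most $(\sqrt2+\sqrt{3/2})\norm{\bw-\bw^*}\le3\norm{\bw-\bw^*}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $H_j=C_1\epsilon^2(1+|\zeta_j^\circ|+|\eta_j^\circ|)$ and $T=c_1\delta/(n\epsilon)$, where $c_1\le1$ is a small constant. This $T$ is allowed in Eq.~\ref{eq:b}. Condition on a value of $\Xi_P$ satisfying Eq.~\ref{eq:scales}. Then $\gamma_j$ is independent of $H_j$ and has density at most $C/\epsilon$. Therefore
\[
\Pr\big(|\gamma_j|<4TH_j\big)\le C\epsilon T,\qquad
\mathbb E\big[H_j^2e^{-|\gamma_j|/(2H_j)}\big]\le\frac C\epsilon\,\mathbb E[H_j^3]\le C\epsilon^5 .
\]
For small $c_1$, a union bound and Markov's inequality show that with probability at least $1-\delta$,
\begin{equation}\label{eq:typical}
|\gamma_j|\ge4TH_j\ \text{ for all }j\in Z,\qquad \sum_{j\in Z}H_j^2e^{-|\gamma_j|/(2H_j)}\le\frac{Cn\epsilon^5}{\delta}.
\end{equation}
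Assume that Eq.~\ref{eq:typical}, the event $\ce$ and the event of Lemma~\ref{lem:active} all hold. In particular $|\gamma_j|/4\ge\epsilon^2T$, so Eq.~\ref{eq:drive} gives
\[
\big(\mathrm{sign}(\gamma_j)F_j(t)\big)^-\le\big((1+t)H_j-|\gamma_j|/2\big)^++(\Delta_j(t)-\epsilon^2T)^+ .
\]
Apply the first bound of Lemma~\ref{lem:scalar} if $\gamma_j<0$, and the second if $\gamma_j>0$. In both cases
\begin{align*}
\phi_j&\le\int_{-\infty}^\infty e^{-t}\big((1+t)H_j-|\gamma_j|/2\big)^+dt+b_j\\
&=H_je^{1-|\gamma_j|/(2H_j)}+b_j\ \le\ e^{1-T}H_je^{-|\gamma_j|/(4H_j)}+b_j .
\end{align*}
By Eqs.~\ref{eq:typical} and~\ref{eq:b}, $\norm{\bphi}\le C\delta^{-1/2}\epsilon^{5/2}\sqrt n\,e^{-T}$. The theorem follows from Lemma~\ref{lem:lcp} and $\norm{\bw(\infty)}\ge c\sqrt n$.
\end{proof}

\section{A data-dependent formula does better}

\citet{vs} suggest looking for descriptions that depend on the data in a simple way. The expansion of Section~\ref{sec:warm} provides one. With $\bg$ and $\bh$ as in Eq.~\ref{eq:gh}, define $\bar\bz_P=\by_P$ and, for $j\in Z$,
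\[
\bar z_j=\begin{cases}-(g_j+h_j)\,e^{-2g_j/h_j}&\text{if }g_j>0\text{ and }h_j>0,\\ \min\{g_j-h_j,\,0\}&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:formula}
Let $\bar\bw=X^\top(XX^\top)^{-1}\bar\bz$. If $\beta\le1/2$ and Eq.~\ref{eq:active} holds, then $\norm{\bar\bw-\bw(\infty)}\le46\beta^3\norm{\bw(\infty)}$. In particular, under Assumption~\ref{ass}, the relative error of $\bar\bw$ is at most $C(n/d)^{3/2}$ with probability at least $1-C/n$.
\end{theorem}
\begin{proof}
Fix $j\in Z$, and write $g=g_j$ and $h=h_j$. Let $u$ solve $\dot u=-\sigma(u)+f$ with $u(0)=0$, where $f(t)=e^{-t}(g-th)$. We first check that $u(\infty)=\bar z_j$.

If $g,h>0$, then $u(t)=e^{-t}(gt-ht^2/2)$ until time $\tau=2g/h$. Afterwards both $u$ and $f$ are negative, so $u(\infty)=\int_\tau^\infty f=-(g+h)e^{-\tau}$. In all other cases $f$ is first nonpositive and then nonnegative, where either phase may be empty. If $\int_0^\infty f=g-h\le0$, then $u(t)=\int_0^tf\le0$ throughout. Otherwise $u$ is eventually nonnegative and tends to zero.

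Since $\sigma$ is nondecreasing, comparison with Eq.~\ref{eq:scalar} gives
\[
|z_j(\infty)-\bar z_j|\le\int_0^\infty e^{-t}|F_j(t)-(g_j-th_j)|\,dt .
\]
By Lemma~\ref{lem:expand} and Minkowski's inequality, $\norm{\bz(\infty)-\bar\bz}\le16\beta^3\norm{\by}$. Both $\bw(\infty)$ and $\bar\bw$ lie in the row space of $X$, so their distance is at most $16\sqrt2\,\beta^3\norm{\by}$. Now apply Lemmas~\ref{lem:convex} and~\ref{lem:active}.
\end{proof}

For $d\le n^3$, this improves on the lower bound of Theorem~\ref{thm:lower} by a factor of order $(n/d)^{1/4}$. The improvement is possible because $\bg$ and $\bh$ use the components of the zero-labeled inputs in $V_0$.

\appendix

\section{Proof of Lemma~\ref{lem:active}}\label{app:active}

Let $E'=\Xi\Xi^\top-I$, so that $E=E'+\kappa^2\bs\bs^\top/d$. By (F1), with probability at least $1-2e^{-n/2}$,
\begin{equation}\label{eq:gram}
\norm{E'}\le5\epsilon,\qquad\norm{E-E'}\le A\epsilon^2,\qquad\beta\le6\epsilon\le\tfrac14 .
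\end{equation}

We use a leave-one-out argument, a technique applied to gradient methods by \citet{ma}, among others. Fix $i\in P$. Let $\tilde\bw(t)$ be the convex flow for the data with example $i$ deleted. Let $\tilde\br(t)$ be its residual, extended by $\tilde r_i=0$. These curves are independent of $\bxi_i$.

Condition on the other inputs, and assume that their Gram matrix is within $1/2$ of the identity, as it is under Eq.~\ref{eq:gram}. By Lemma~\ref{lem:convex} and Eq.~\ref{eq:convex}, both $\tilde\br$ and its derivative have norm at most $C\sqrt n\,e^{-t/2}$. Hence each of the two curves $\bv=\tilde\bw$ and $\bv=X^\top\tilde\br$ satisfies
\[
\ell:=\norm{\bv(0)}+\int_0^\infty\norm{\dot\bv}\,dt\le C\sqrt n .
\]
Neither curve depends on $\bxi_i$. Let $\bv'$ consist of the last $d$ coordinates of $\bv$. Then
\[
\sup_t|\inner{\bxi_i,\bv'(t)}|\le|\inner{\bxi_i,\bv'(0)}|+\int_0^\infty|\inner{\bxi_i,\dot\bv'}|\,dt .
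\]
The right side is an $\ell$-Lipschitz function of $\bxi_i$ with mean at most $\ell$. The first coordinate contributes at most $y_i\ell/\sqrt d$ to $|\inner{\bx_i,\bv(t)}|$. By (F2), with probability at least $1-n^{-2}$, for all $t\ge0$,
\begin{equation}\label{eq:loo}
\max\big\{|\inner{\bx_i,\tilde\bw(t)}|,\ |\inner{\bx_i,X^\top\tilde\br(t)}|\big\}\le C\epsilon\big(y_i+\sqrt{\log n}\big)\le y_i/4 .
\end{equation}
By a union bound, with probability at least $1-C/n$, Eq.~\ref{eq:gram} holds and Eq.~\ref{eq:loo} holds for every $i\in P$. We work on this event.

The part of $\frac12\norm{\br}^2$ that comes from the other examples is convex, so its gradient is monotone. Therefore
\begin{align*}
\frac{d}{dt}\,\frac12\norm{\bw-\tilde\bw}^2&\le-r_i\inner{\bx_i,\bw-\tilde\bw}=-r_i\big(r_i+y_i-\inner{\bx_i,\tilde\bw}\big)\\
&\le\tfrac14\big(y_i-\inner{\bx_i,\tilde\bw}\big)^2\le\tfrac12y_i^2 .
\end{align*}
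Thus $\norm{\bw(t)-\tilde\bw(t)}\le y_i\sqrt t$. For $l\ne i$ we have $|r_l-\tilde r_l|\le|\inner{\bx_l,\bw-\tilde\bw}|$, and $|r_i|\le|\inner{\bx_i,\bw-\tilde\bw}|+\frac54y_i$. It follows that $\norm{\br-\tilde\br}\le2y_i(1+\sqrt t)$.

Since $\tilde r_i=0$, we have $(E\tilde\br)_i=\inner{\bx_i,X^\top\tilde\br}$. For $t\le\log n$, Eq.~\ref{eq:loo} now gives
\[
|(E\br(t))_i|\le y_i/4+12\epsilon\,y_i\big(1+\sqrt{\log n}\big)\le y_i/2 .
\]
For $t\ge\log n$, Lemma~\ref{lem:convex} gives $|(E\br(t))_i|\le\beta e^{-t/2}\norm{\by}\le6\epsilon\sqrt A\le y_i/2$. This proves Eq.~\ref{eq:active}. \qed

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

\subsection{The Gaussian vectors}

Let $m=|P|$, and let $V$ be the row space of $\Xi_P$. Almost surely $\dim V=m$ and $\dim V_0=m-1$. Decompose
\[
\bq:=\Xi_P^\top\by_P=\bq_0+\bq_1,\qquad\bq_0\in V_0,\quad\bq_1\in V\cap V_0^\perp .
\]
Set $\theta=\kappa^2\norm{\by}^2/d$, $\nu_1=\norm{\bq_1}/\sqrt d$ and $\nu_2=\norm{\bq_0}/\sqrt d$, and define
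\[
\bgamma=\theta\bs_Z+\Xi_Z\bq_1,\qquad\bzeta=\Xi_Z\bq_0 .
\]
Since $\inner{\bs,\by}=\norm{\by}^2$, we have $\bg_Z=\bgamma+\bzeta$.

Given $\Xi_P$, the projections of the rows of $\Xi_Z$ onto the orthogonal subspaces $V_0$, $V\cap V_0^\perp$ and $V^\perp$ are independent Gaussians. Hence $\bgamma^\circ=\Xi_Z\bq_1/\nu_1$ and $\bzeta^\circ=\Xi_Z\bq_0/\nu_2$ are independent standard Gaussian vectors, jointly independent of $\Xi_P$. Moreover, $\bgamma^\circ$ is $\cf$-measurable and $\bzeta^\circ$ is independent of $\cf$.

Let $B=\Xi_Z\Pi_{V^\perp}$. Let $\bu=\sigma(\bgamma)/\norm{\sigma(\bgamma)}$, or a fixed unit vector if $\sigma(\bgamma)=\zero$, and let $\bv=B^\top\bu$. Given $\Xi_P$ and $\Xi_Z\Pi_V$, the vector $\bu$ is fixed, and the Gaussian matrix $(I-\bu\bu^\top)B$ is independent of $\bv$. It follows that
\[
\bfeta^\circ:=\sqrt d\,(I-\bu\bu^\top)B\frac{\bv}{\norm{\bv}}+\chi\bu
\]
is standard Gaussian and independent of $(\Xi_P,\Xi_Z\Pi_V)$. Set $\nu_3=\norm{\sigma(\bgamma)}\norm{\bv}/\sqrt d$. Both $\bfeta^\circ$ and $\nu_3$ are $\cf$-measurable, because $V^\perp\subseteq V_0^\perp$. This proves part~1.

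Using $B\bv=\norm{\bv}^2\bu+(I-\bu\bu^\top)B\bv$, we also obtain the identity
\begin{equation}\label{eq:wishart}
(BB^\top-I)\,\sigma(\bgamma)=\bfeta+\mu\,\sigma(\bgamma),\qquad\mu=\norm{\bv}^2-1-\chi\norm{\bv}/\sqrt d .
\end{equation}

\subsection{Their scales}

For $\ba\perp\by_P$, the Gaussian vectors $\Xi_P^\top\ba$ are jointly independent of $\bq$. Thus $\bq\sim N(\zero,\norm{\by}^2I_d/d)$ is independent of $V_0$, and
\[
d\norm{\bq_0}^2/\norm{\by}^2\sim\chi^2_{m-1},\qquad d\norm{\bq_1}^2/\norm{\by}^2\sim\chi^2_{d-m+1}.
\]
Let $\ce$ be the event that both of these variables are within a factor of two of their means, that $|\chi|\le\sqrt n$, and that Eq.~\ref{eq:gram} holds. By (F1)--(F3), $\Pr(\ce)\ge1-Ce^{-cn}$. From now on we work on $\ce$. Eq.~\ref{eq:scales} holds because $m$ and $\norm{\by}^2$ both lie between $cn$ and $Cn$.

We have $\Xi_Z\Xi_P^\top=E'_{ZP}$, and the singular values of $\Xi_P$ are at least $1/2$. Hence $\norm{\Xi_Z\Pi_V}\le10\epsilon$. As $\norm{\bq_1}\le C\sqrt n$ and $\norm{\bq_0}\le C\epsilon\sqrt n$, it follows that
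\begin{equation}\label{eq:sizes}
\norm{\bgamma}\le C\epsilon\sqrt n,\qquad\norm{\bzeta}\le C\epsilon^2\sqrt n,\qquad\norm{E'_{ZZ}-(BB^\top-I)}\le C\epsilon^2 .
\end{equation}
In particular, $|\norm{\bv}^2-1|=|\bu^\top(BB^\top-I)\bu|\le C\epsilon$. This gives $|\mu|\le C\epsilon$ and $\nu_3\le C\epsilon^2$, and proves part~2.

\subsection{The expansion of $\bF$}

Write $\approx$ between two vectors if their difference has norm at most $C\epsilon^3\sqrt n$. By Eqs.~\ref{eq:gh}, \ref{eq:gram} and~\ref{eq:sizes},
\begin{align}
\bh_Z&=E_{ZP}E_{PP}\by_P+E_{ZZ}\,\sigma(\bgamma+\bzeta)\nonumber\\
&\approx\Xi_Z\Xi_P^\top E'_{PP}\by_P+(BB^\top-I)\,\sigma(\bgamma).\label{eq:h}
\end{align}
To treat the first term, let $\bp=\Xi_P^\top(I+E'_{PP})^{-1}\by_P$. Since $\Xi_P\bp=\by_P$, the vector $\bp$ lies on the line $V\cap V_0^\perp$. So $\bp=\lambda\bq_1$ for some $\lambda$. Since $\inner{\bp,\bq_1}=\inner{\bp,\bq}=\norm{\by}^2$, we have
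\[
\lambda=\frac{\norm{\bp}^2}{\norm{\by}^2}=\frac{\by_P^\top(I+E'_{PP})^{-1}\by_P}{\norm{\by}^2},\qquad\text{and hence}\qquad|1-\lambda|\le C\epsilon .
\]
The matrices $E'_{PP}$ and $I-(I+E'_{PP})^{-1}$ differ by at most $C\epsilon^2$ in norm. Also $\norm{\Xi_Z\Xi_P^\top}\le5\epsilon$ and $\norm{\theta\bs_Z}\le C\epsilon^2\sqrt n$. Therefore
\[
\Xi_Z\Xi_P^\top E'_{PP}\by_P\approx\Xi_Z(\bq-\bp)=\bzeta+(1-\lambda)\Xi_Z\bq_1\approx\bzeta+(1-\lambda)\bgamma .
\]
Combining this with Eqs.~\ref{eq:wishart} and~\ref{eq:h} gives
\[
\bh_Z\approx\bzeta+\bfeta+(1-\lambda)\bgamma+\mu\,\sigma(\bgamma).
\]
Substitute this and $\bg_Z=\bgamma+\bzeta$ into Lemma~\ref{lem:expand}. The last two terms change $F_j(t)$ by at most
\[
C\epsilon t|\gamma_j|\le\tfrac14|\gamma_j|+C^2\epsilon^2t^2|\gamma_j| .
\]
Let $\Delta_j(t)$ be the sum of three quantities: $C^2\epsilon^2t^2|\gamma_j|$, the absolute value of the $j$-th coordinate of the remainder in Lemma~\ref{lem:expand}, and $t$ times the absolute error in the approximation of $h_j$. Then Eq.~\ref{eq:drive} holds, and
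\begin{equation}\label{eq:Delta}
\norm{\bDelta(t)}\le C\epsilon^3\sqrt n\,(t+t^2)\,e^{6\epsilon t}.
\end{equation}

It remains to prove Eq.~\ref{eq:b}. Since $6\epsilon\le1/4$, Eq.~\ref{eq:Delta} gives $e^{-t}\norm{\bDelta(t)}\le C\epsilon^3\sqrt n\,e^{-t/2}$. If $T\le1$, Eq.~\ref{eq:b} follows by integrating this over $[0,\infty)$ and applying Minkowski's inequality.

Otherwise $1<T\le n^{-3/4}/\epsilon$. For $t\le2T$, Eq.~\ref{eq:Delta} and $n\ge C_0$ give
\[
\norm{\bDelta(t)}\le C\epsilon^3\sqrt n\,T^2\le Cn^{-1/4}\epsilon^2T\le\epsilon^2T .
\]
So the integrand defining each $b_j$ vanishes on $[0,2T]$, and
\[
\norm{\bb}\le\int_{2T}^\infty C\epsilon^3\sqrt n\,e^{-t/2}\,dt\le C\epsilon^3\sqrt n\,e^{-T}.
\]
This proves part~3. \qed

\end{document}
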